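\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal subsampling for functional quantile regression when the smoothing parameter and the model are unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal subsampling probabilities are computed for one model and one smoothing parameter, but these must be chosen from responses that are seen only after sampling. We determine what this circularity costs in functional quantile regression. Suppose that $r\le\sqrt n$ of the $n$ responses may be read, and that each of $M$ candidate models would have excess risk of order $d/r$ under its own optimal probabilities. The worst-case excess risk of the best non-informative subsample is of order $Md/r$. A sequential procedure reduces it to $(d+\sqrt{Md}\log M)/r$, which is optimal up to logarithmic factors in the second term. For the smoothing parameter the answer is sharp. On every set of curves, the sequential procedure matches, up to a constant, the oracle bound for the best smoothing parameter and the best probabilities. Non-informative subsampling loses a factor of order $\log r$ in the subsample size, and no estimator can avoid this loss in general. The upper bounds are non-asymptotic and require neither a correct model nor any condition on eigenvalues, leverage scores or dimension.
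\end{abstract}

\section{Introduction}\label{sec:intro}

Functional quantile regression describes how the conditional quantiles of a scalar response depend on a curve; see, e.g., \citet{cardot} and \citet{kato}. When the curves are numerous and the responses are costly to obtain or process, one fits the model on a subsample. Unequal sampling probabilities can then be much more accurate than uniform ones.

Much is known about these probabilities when the model is given. \citet{wzm} derived A- and L-optimal probabilities for logistic regression, and \citet{wangma} did so for quantile regression. \citet{ma} obtained square-root leverage probabilities for prediction by least squares. For infinite-dimensional problems, \citet{liu} treated functional mean regression, and \citet{vayness} treated kernel methods whose regularization parameter has a fixed limit. \citet{gajjar} gave finite-sample guarantees for constrained least squares, with a ridge parameter set from an assumed approximation of the optimal loss.

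Our starting point is the study of penalized spline quantile regression by \citet{yan}. They observe that the A-optimal probabilities cannot be computed until the smoothing parameter $\lambda$ has been chosen. They therefore recommend probabilities that involve neither $\lambda$ nor the responses, and they select $\lambda$ afterwards on the subsample. They also point out that such a non-informative subsample can be reused to try other models. This raises two questions. Can one subsample serve all candidates as well as if it had been designed for the best one? If not, can the best candidate be found while sampling, within the same budget?

With uniform sampling, the analogous questions have favorable answers for squared loss. Competing with $M$ estimators costs an additive term of order $(\log M)/r$ \citep{tsybakov}, and tuning a ridge parameter costs only $O(1/r)$ \citep{kneip,bellec}. The difficulty here is that the candidates ask for different data. \citet{sugiyama} discuss this dilemma and propose a common design for all candidates, and \citet{mahendran} average the optimal probabilities of several models. Sequential methods that adapt to nested classes are known for classification \citep{hanneke} and best-arm identification \citep{zhu}. We know of no earlier result that determines the cost of the dilemma in regression.

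We show that the answer to the first question is no, and that the answer to the second is yes unless the candidates are very numerous. Let $d_j/r$ be the optimal value of the design criterion for model $j$, and give the models weights $p_j$ that sum to one. We construct two procedures whose excess risks over model $j$ are, simultaneously for all $j$, at most constant multiples of
\[
\frac{d_j}{p_jr}\quad\text{(non-informative)},\qquad
\frac{d_j+\sqrt{d_j/p_j}\,\log(2/p_j)}{r}\quad\text{(sequential)}.
\]
In the worst case over the curves, the first bound describes the whole trade-off available to non-informative designs, and the second is optimal up to logarithmic factors in its second term. The two can differ by a power of $r$. Along a path of smoothing parameters the second term is absorbed by the first, so not knowing $\lambda$ costs a sequential procedure only a constant. It costs a non-informative procedure a factor $\log r$.

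The procedures rest on the fact that it is cheaper to measure how much a model would improve the current fit than to estimate the improvement itself. This is the classical advantage of estimating a quadratic functional \citep{bickel,kong}, which \citet{foster} used to select among nested models in contextual bandits. We combine it with greedy aggregation in the spirit of \citet{dai}, growing batch sizes \citep{friedlander} and the median device of \citet{nemirovsky}. All models are screened on a common subsample, and the next batch is designed for the winner.

Section~\ref{sec:model} sets out the problem. Section~\ref{sec:opt} gives the procedures, their oracle inequalities and the lower bounds. Section~\ref{sec:example} derives exact rates over Sobolev classes in an example, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Model and Estimation}\label{sec:model}

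\subsection{Functional quantile regression}

Let $x_1,\dots,x_n\in L^2[0,1]$ be known, non-random curves. The responses $y_1,\dots,y_n$ are independent, with distribution functions $F_1,\dots,F_n$. Fix $\tau\in(0,1)$ and let $\rho_\tau(t)=t\{\tau-I(t<0)\}$. A slope function $\beta$ has fitted values $u_i=\int_0^1x_i(t)\beta(t)\,\mathrm dt$ and risk
\[
Q(\beta)=\frac1n\sum_{i=1}^n\E\{\rho_\tau(y_i-u_i)-\rho_\tau(y_i)\}.
\]
We do not assume that the true quantiles are linear in the curves.

A \emph{procedure} reads at most $r\ge2$ responses and returns a slope function $\tilde\beta$. It may choose each index using the curves, the responses already read and independent randomness. It is \emph{non-informative} if the indices do not depend on the responses. No procedure has access to the unread responses.

\begin{assumption}\label{A1}
Each $F_i$ has a density that is at most $f_1$ on $\mathbb R$ and at least $f_0>0$ on $[-1,1]$. The constants $f_0$ and $f_1$ are known.
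\end{assumption}

\begin{assumption}\label{A2}
The subsample size satisfies $r^2\le n$.
\end{assumption}

\begin{remark}
The interval $[-1,1]$ is the range of fitted values with which we compete. Any other bounded range is reduced to it by rescaling. The densities may vary arbitrarily with $i$, need not be continuous, and are never estimated. Assumption~\ref{A2} is used only to show that discarding previously read responses causes little bias.
\end{remark}

\subsection{Candidate models and their optimal probabilities}

A \emph{model} $j$ consists of a finite vector of basis functions $B_j(t)$ and a positive semidefinite penalty matrix $D_j$. The main example is a B-spline basis with the roughness penalty $D_j=\lambda\int_0^1B_j^{(q)}(t)B_j^{(q)}(t)^T\mathrm dt$. The models may differ in their knots, degree, support or penalty, and they need not be nested.

Let $X_j$ be the matrix with rows $B_{ij}^T$, where $B_{ij}=\int_0^1x_i(t)B_j(t)\,\mathrm dt$. The best penalized risk in model $j$ is
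\[
Q_j^*=\inf\Big\{Q(B_j^T\theta)+\tfrac12\theta^TD_j\theta:\ \max_i|B_{ij}^T\theta|\le1\Big\}\in[-1,0].
\]
With $^+$ denoting the Moore--Penrose inverse, put
\[
G_j=\frac1nX_j^TX_j,\qquad H_j=G_j+D_j,\qquad h_{ij}=B_{ij}^TH_j^+B_{ij}.
\]
As in \citet{yan}, sampling probabilities $\pi$ enter the variance of the weighted estimator through $V_\pi=n^{-2}\sum_iB_{ij}B_{ij}^T/\pi_i$. The L-optimality criterion suited to the risk $Q$ is $\tr(H_j^+V_\pi)=n^{-2}\sum_ih_{ij}/\pi_i$. By the Cauchy--Schwarz inequality, its minimizer and its minimum (raised to one if smaller) are
\begin{equation}\label{eq:d}
\pi_{ij}=\frac{\sqrt{h_{ij}}}{\sum_{l=1}^n\sqrt{h_{lj}}},\qquad
d_j=\max\Big\{1,\Big(\frac1n\sum_{i=1}^n\sqrt{h_{ij}}\Big)^2\Big\}.
\end{equation}
If all $h_{ij}$ vanish, we take $\pi_{ij}=1/n$. We call $d_j$ the \emph{complexity} of model $j$. Uniform sampling gives the criterion the value $\tr(H_j^+G_j)$, the effective degrees of freedom, which can be far larger than $d_j$. Our benchmark is the oracle bound $\min_j(Q_j^*+Cd_j/r)$, in which every model is charged for its own optimal design.

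\section{The optimal subsampling}\label{sec:opt}

\subsection{Subsampling estimator}\label{sec:alg}

Let models $1,\dots,M$ be given. Add the null model $j=0$, which contains only $\beta=0$ and has $d_0=1$ and $Q_0^*=0$. Fix positive weights $p_0,\dots,p_M$ with sum one and $p_0=1/2$. On $\mathbb R^n$ we use $\ip uv=n^{-1}\sum_iu_iv_i$ and $\|u\|^2=\ip uu$. Set
\[
c=\frac{f_0}2,\qquad \eta=\frac{f_0}{8f_1},\qquad C_0=\frac{600}c,\qquad
A_j=\frac1nX_j(cG_j+D_j)^+X_j^T .
\]

The models are screened with the probabilities $\bar\pi_i=\frac1{2n}+\frac12\sum_jp_j\pi_{ij}$. The two versions of the procedure differ in the probabilities $\pi^{(j)}$ used after model $j$ has been selected:
\[
\begin{array}{lll}
\text{non-informative:}&\pi^{(j)}_i=\bar\pi_i,&\omega_j=p_j;\\[3pt]
\text{sequential:}&\pi^{(j)}_i=\frac1{2n}+\frac12\pi_{ij},&\omega_j=1.
\end{array}
\]
Let $L_j$ be the smallest odd integer that is at least $4\log_2(2/p_j)$, and put
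\[
b_j=L_j\sqrt{d_j/p_j},\qquad \kappa_j=d_j/\omega_j+b_j .
\]

Write $[t]=\max\{-1,\min\{t,1\}\}$. Given current fitted values $u$, a \emph{draw} from $\pi$ picks an index $J\sim\pi$, reads $y_J$, and produces the vector with coordinates
\begin{equation}\label{eq:draw}
f_1(u_i-[u_i])+I(J=i,\ y_i\text{ not read before this draw})\,\frac{I(y_i\le[u_i])-\tau}{\pi_i}.
\end{equation}
A \emph{block estimate} $\hat g$ is the average of these vectors over consecutive draws. An iteration of size $N$ updates a slope function $\beta$, with fitted values $u$, in three steps.

\begin{enumerate}
\item \emph{Screening.} Make $N$ draws from $\bar\pi$. Call model $j$ eligible if $2L_j\le N$. For each eligible $j$, cut these same draws into $L_j$ consecutive pairs of blocks, each block of size $\lfloor N/(2L_j)\rfloor$. From the block estimates $\hat g,\hat g'$ of a pair, compute
\[
\hat\Phi_j=-\tfrac12\ip{\hat g+\hat g'}{u}+\tfrac c2\|u\|^2-\tfrac12\ip{cu-\hat g'}{A_j(cu-\hat g)}.
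\]
Let $\tilde\Phi_j$ be the median of the $L_j$ values.

\item \emph{Selection.} Let $k$ minimize $\tilde\Phi_j+2C_0\kappa_j/N$ over the eligible models.

\item \emph{Update.} Make $N$ new draws from $\pi^{(k)}$, with block estimate $\hat g$. Compute
\[
\hat\theta=\frac1n(cG_k+D_k)^+X_k^T(cu-\hat g),
\]
and replace $\beta$ by $(1-\eta)\beta+\eta B_k^T\hat\theta$.
\end{enumerate}

The estimator $\tilde\beta$ is obtained from $\beta=0$ by $T=\lceil\eta^{-1}\log r\rceil$ iterations of sizes
\[
N_t=\big\lceil(\eta r/8)(1-\eta/2)^{T-t}\big\rceil,\qquad t=1,\dots,T.
\]
The number of draws is at most $r/2+2T$, and $N_t\ge\eta r^{0.4}/8$ for all $t$. Hence, once $r$ exceeds a constant depending on $\eta$, the budget is respected and the null model is always eligible. For smaller $r$ we return $\tilde\beta=0$. In the non-informative version every draw is from $\bar\pi$, so the whole subsample can be drawn in advance.

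\subsection{Oracle inequalities}

In Theorems~\ref{Th1}--\ref{Th3}, $C$ depends only on $f_0$ and $f_1$.

\begin{theorem}[Non-informative subsampling]\label{Th1}
Under Assumptions~\ref{A1} and~\ref{A2}, for any curves and any models, the non-informative version satisfies
\[
\E Q(\tilde\beta)\le\min_{0\le j\le M}\Big\{Q_j^*+\frac{Cd_j}{p_jr}\Big\}.
\]
\end{theorem}

\begin{theorem}[Sequential subsampling]\label{Th2}
Under Assumptions~\ref{A1} and~\ref{A2}, for any curves and any models, the sequential version satisfies
\[
\E Q(\tilde\beta)\le\min_{0\le j\le M}\Big\{Q_j^*+\frac Cr\Big(d_j+\sqrt{\frac{d_j}{p_j}}\,\log\frac2{p_j}\Big)\Big\}.
\]
\end{theorem}

The coefficient of $Q_j^*$ is one, so both bounds remain informative when every model is misspecified. With $p_j=1/(2M)$, Theorem~\ref{Th1} multiplies the oracle term $d_j/r$ by $M$. Theorem~\ref{Th2} multiplies it by a constant whenever $M\log^2(2M)\le d_j$.

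\subsection{Tuning parameter selection}

Now fix one basis and one positive semidefinite matrix $D$, and consider all penalties $\lambda D$ with $\lambda\ge0$. Write $Q_\lambda^*$ and $d_\lambda$ for the corresponding quantities. It suffices to keep one value of $\lambda$ for each dyadic level of $d_\lambda$. The complexities then grow geometrically, which makes screening negligible.

\begin{theorem}[Unknown smoothing parameter]\label{Th3}
Under Assumptions~\ref{A1} and~\ref{A2}, for any curves, basis and matrix $D$, there is a sequential procedure with
\[
\E Q(\tilde\beta)\le\inf_{\lambda\ge0}\Big\{Q_\lambda^*+\frac{Cd_\lambda}r\Big\},
\]
and a non-informative procedure with
\[
\E Q(\tilde\beta)\le\inf_{\lambda\ge0}\Big\{Q_\lambda^*+\frac{Cd_\lambda\log r}r\Big\}.
\]
The sequential procedure needs only $O(1+\log\log r)$ rounds of sampling.
\end{theorem}

Theorem~\ref{Th5} below shows that the factor $\log r$ cannot be reduced.

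\begin{remark}
The proofs use the check loss only through the bounds in Assumption~\ref{A1} and the bounded unbiased derivative estimate $I(y_i\le t)-\tau$. Replacing the latter by $e^t/(1+e^t)-y_i$ gives Theorems~\ref{Th1}--\ref{Th3} for logistic regression with arbitrary independent binary responses. In that case $f_0=e/(1+e)^2$ and $f_1=1/4$.
\end{remark}

\subsection{Lower bounds}

The lower bounds hold for all estimators, and already in the correctly specified model
\begin{equation}\label{eq:gauss}
y_i=u_i+\epsilon_i,\qquad u_i=\int_0^1x_i(t)\beta(t)\,\mathrm dt\in[-1,1],\qquad\epsilon_i\sim N(-z_\tau,1),
\end{equation}
where $z_\tau$ is the $\tau$-quantile of $N(0,1)$. This model satisfies Assumption~\ref{A1} with constants depending only on $\tau$. For a given procedure and an unpenalized model $j$, let $\mathcal R_j$ be the supremum of $\E Q(\tilde\beta)-Q_j^*$ over the distributions \eqref{eq:gauss} with $\beta$ in model $j$.

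\begin{theorem}\label{Th4}
There is a constant $c_\tau>0$, depending only on $\tau$, with the following properties.
\begin{enumerate}
\item[(a)] Let $\bar d_1,\dots,\bar d_M$ be positive integers and $n\ge M^2\max_j\bar d_j$. There are curves and $M$ unpenalized models with $d_j\le\bar d_j$ such that, for every non-informative procedure, some weights $p_j\ge0$ with $\sum_jp_j\le1$ satisfy
\[
\mathcal R_j\ge c_\tau\min\Big\{\frac{\bar d_j}{p_jr},\frac1M\Big\},\qquad j=1,\dots,M.
\]
\item[(b)] Let $M$ and $d$ be positive integers, $r\ge M^2d$ and $n\ge r^2$. There are curves and $M$ unpenalized models with $d_j\le d$ such that every procedure satisfies
\[
\max_j\mathcal R_j\ge\frac{c_\tau}r\Big(d+\frac{\sqrt{Md}}{\log n}\Big).
\]
\end{enumerate}
\end{theorem}

By part (a), a non-informative design can in general do no better than divide its budget among the models. In particular, for $M$ models of complexity at most $d$ and $M^2d\le r\le\sqrt n$, the best worst-case excess risk of such designs is of exact order $Md/r$. For $M=d=\lfloor r^{1/3}\rfloor$ this is of order $r^{-1/3}$, whereas Theorem~\ref{Th2} gives $O(r^{-2/3}\log r)$. By part (b), sequential subsampling also pays more than a constant factor once $M$ is much larger than $d\log^2n$.

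\section{Exact rates in an example}\label{sec:example}

We consider pure oscillations in which higher frequencies are rarer. Let $e_k(t)=\sqrt2\cos(\pi kt)$, fix $\alpha\in(1,2)$, and let $\zeta(\alpha)=\sum_{k\ge1}k^{-\alpha}$. For $2\le k\le\sqrt r$, let $\lfloor nk^{-\alpha}/\zeta(\alpha)\rfloor$ of the curves equal $e_k$. The remaining curves equal $e_1$.

The responses follow \eqref{eq:gauss}, with $\beta$ in the Sobolev class
\[
W(s)=\Big\{\sum_k\beta_ke_k:\ \sum_kk^{2s}\beta_k^2\le1\Big\},\qquad s\in[s_0,s_1].
\]
Here $0<s_0<s_1\le q$ for an integer $q$. We use the basis $(e_k)_{k\le\sqrt r}$ and the penalty $\frac\lambda2\int_0^1\{\beta^{(q)}(t)\}^2\mathrm dt$. Put
\[
\mathcal R(s)=\sup_{\beta\in W(s)}\{\E Q(\tilde\beta)-Q(\beta)\},\qquad \gamma(s)=\frac{2s+\alpha}{2s+2}.
\]

\begin{theorem}\label{Th5}
Let $n\ge r^2$. There are positive constants $c_1$, $C_1$ and $r_1$, depending only on $\alpha,q,s_0,s_1$ and $\tau$, such that the following hold for $r\ge r_1$.
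\begin{enumerate}
\item[(a)] The sequential procedure of Theorem~\ref{Th3} has $\mathcal R(s)\le C_1r^{-\gamma(s)}$ for all $s\in[s_0,s_1]$. Every procedure has $\mathcal R(s)\ge c_1r^{-\gamma(s)}$, even if it is told $s$ in advance.

\item[(b)] The non-informative procedure of Theorem~\ref{Th3} has $\mathcal R(s)\le C_1(r/\log r)^{-\gamma(s)}$ for all $s\in[s_0,s_1]$. For every non-informative design, $\mathcal R(s)\ge c_1(r/\log r)^{-\gamma(s)}$ for all $s$ in a set of measure at least $(s_1-s_0)/2$. This holds even if the estimator is told $s$ after sampling.

\item[(c)] With uniform subsampling, every estimator has $\mathcal R(s)\ge c_1r^{-(2s+\alpha)/(2s+\alpha+1)}$ for all $s\in[s_0,s_1]$.
\end{enumerate}
\end{theorem}

The loss in part (b) is caused by the design, so no rule for choosing $\lambda$ on the subsample can repair it. In this example all the vectors $B_{ij}$ have Euclidean norm one. The norm-proportional probabilities recommended by \citet{yan} are therefore uniform, and by part (c) they lose a power of $r$.

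\begin{remark}
The designs compare in the same way under the integrated mean squared error (IMSE) when the estimator, but not the design, may use $s$. The optimal rates in the three cases are
\[
r^{-s/(s+1)},\qquad (r/\log r)^{-s/(s+1)},\qquad\text{and at best}\quad r^{-2s/(2s+\alpha+1)},
\]
with the second understood as in part (b). This is shown at the end of the Appendix.
\end{remark}

\section{Conclusions}\label{sec:concl}

A non-informative subsample can be reused for several models, but in general they must then share its budget. The worst-case cost is a factor $M$ for $M$ models and a factor $\log r$ for one smoothing parameter. Letting the responses already read guide the next batch removes the second cost on every set of curves. It removes the first when $M$ is below the complexity of the best model, up to logarithmic factors.

Several questions remain open. The screening terms in Theorems~\ref{Th2} and~\ref{Th4}(b) differ by a factor $\log M\log n$. We do not know whether a single pilot round suffices in Theorem~\ref{Th3}, or whether Assumption~\ref{A2} can be dropped. The lower bounds concern particular sets of curves, and we do not claim that $d_j/r$ is the minimax risk on every set. Finally, our budget counts responses rather than computing time, and the constants in the procedure were chosen for the proofs and have not been tuned numerically.

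\appendix
\section{Proofs for theoretical results}

We first introduce some notation and four lemmas. Define $\ell_i$ by $\ell_i(0)=0$ and
\[
\ell_i'(t)=F_i([t])-\tau+f_1(t-[t]),
\]
and put $\bar Q(u)=n^{-1}\sum_i\ell_i(u_i)$. The expected check loss has derivative $F_i(t)-\tau$. Hence, by Assumption~\ref{A1}, a slope $\beta$ with fitted values $u$ satisfies $Q(\beta)\le\bar Q(u)$, with equality if $\max_i|u_i|\le1$. Moreover $f_0\le\ell_i''\le f_1$ almost everywhere. With $g_i=\ell_i'(u_i)$, it follows that
\begin{equation}\label{eq:curv}
c\|w-u\|^2\le\bar Q(w)-\bar Q(u)-\ip g{w-u}\le\frac{f_1}2\|w-u\|^2\qquad(w\in\mathbb R^n).
\end{equation}

Let $S_j=n^{-1}X_jH_j^+X_j^T$, whose diagonal entries are $h_{ij}/n$. We have
\[
\ip w{S_jw}=\max_\theta\{2\ip w{X_j\theta}-\|X_j\theta\|^2-\theta^TD_j\theta\}.
\]
The same formula holds for $A_j$ with $c\|X_j\theta\|^2$ in place of $\|X_j\theta\|^2$. Since $f_0\le1/2$, we have $c\le1$, and so
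\begin{equation}\label{eq:order}
0\preceq cA_j\preceq S_j\preceq I .
\end{equation}

\begin{lemma}\label{lem1}
Let $\hat g$ be a block estimate from $m\le r$ draws with probabilities $\pi_i\ge1/(2n)$, and let $e=\hat g-g$. Conditionally on everything that precedes the block, the following hold.
\begin{enumerate}
\item[(a)] $\E\ip ev^2\le6\|v\|^2/m$ for every $v\in\mathbb R^n$.
\item[(b)] $\E\ip e{S_je}\le6d_j/(\omega m)$ if $\omega\in(0,1]$ and $\pi_i\ge\omega\pi_{ij}/2$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on everything before a given draw. The unread responses still have their original distributions. So the mean of \eqref{eq:draw} equals $g_i$ at each unread index and differs from $g_i$ by at most one at the others. The bias therefore has squared norm at most $r/n\le1/r\le1/m$, by Assumption~\ref{A2}. The random part of \eqref{eq:draw} has at most one nonzero coordinate, so its covariance matrix is at most $\mathrm{diag}(1/\pi_i)$.

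Thus $e$ is the sum of an average of such biases and an average of $m$ martingale differences. For any matrix $P$ with $0\preceq P\preceq I$, this gives
\[
\E\ip e{Pe}\le\frac2m+\frac2{mn}\sum_{i=1}^n\frac{P_{ii}}{\pi_i}.
\]
For (a), let $P$ be the orthogonal projection onto $v$. It has trace one, so $n^{-1}\sum_iP_{ii}/\pi_i\le2$. For (b), let $P=S_j$. Then $n^{-1}\sum_iP_{ii}/\pi_i\le2d_j/\omega$ by \eqref{eq:d}.
\end{proof}

In the next two lemmas we consider one iteration of size $N$ and condition on everything before it. Define
\[
\varphi_j(\theta)=\ip g{X_j\theta-u}+\frac c2\|X_j\theta-u\|^2+\frac12\theta^TD_j\theta .
\]
This quadratic function is minimized at $\theta_j=n^{-1}(cG_j+D_j)^+X_j^T(cu-g)$. Put
\[
v_j=X_j\theta_j=A_j(cu-g),\qquad\sigma_j=\|v_j-u\|^2,\qquad\Phi_j=\varphi_j(\theta_j).
\]
Then
\begin{align}
\Phi_j&=-\ip gu+\tfrac c2\|u\|^2-\tfrac12\ip{cu-g}{A_j(cu-g)},\label{eq:Phi}\\
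\varphi_j(\theta)&=\Phi_j+\tfrac12(\theta-\theta_j)^T(cG_j+D_j)(\theta-\theta_j).\label{eq:square}
\end{align}

\begin{lemma}\label{lem2}
Let
\[
Z=\sum_{j\ \mathrm{eligible}}\Big(|\tilde\Phi_j-\Phi_j|-\frac{c\sigma_j}4-\frac{C_0\kappa_j}N\Big)_+ .
\]
Then $\E Z\le2C_0/N$.
\end{lemma}

\begin{proof}
Fix an eligible $j$ and omit it from the notation. The block size satisfies $m\ge N/(4L)$. Let $e$ and $e'$ be the errors of the first and second blocks of a pair. By \eqref{eq:Phi},
\[
\hat\Phi-\Phi=\tfrac12\ip e{v-u}+\tfrac12\ip{e'}{v-u}-\tfrac12\ip{e'}{Ae}.
\]
Apply Lemma~\ref{lem1}(a) to $e'$ conditionally on the first block. Then use \eqref{eq:order} and Lemma~\ref{lem1}(b) with $\omega=p$. This gives
\[
\E\ip{e'}{Ae}^2\le\frac6m\E\|Ae\|^2\le\frac6{c^2m}\E\ip e{Se}\le\frac{36d}{c^2pm^2}.
\]
Hence, conditionally on all earlier pairs,
\[
\E(\hat\Phi-\Phi)^2\le\frac{9\sigma}m+\frac{27d}{c^2pm^2}.
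\]

Let $x=tC_0\kappa/N$ with $t\ge1$. We use Markov's inequality together with $(c\sigma/4+x)^2\ge\max\{c\sigma x,x^2\}$, $L\le b\le\kappa$ and $cC_0=600$. Still conditionally on earlier pairs, we obtain
\[
\PP\Big(|\hat\Phi-\Phi|>\frac{c\sigma}4+x\Big)
\le\frac9{cmx}+\frac{27d}{c^2pm^2x^2}
\le\frac{36L}{600\kappa t}+\frac{432b^2}{600^2\kappa^2t^2}
\le\frac b{16\kappa t}.
\]
The median deviates by this much only if at least half of the $L$ values do. A union bound over subsets and successive conditioning give, since $L\ge4$,
\[
\PP\Big(|\tilde\Phi-\Phi|>\frac{c\sigma}4+x\Big)\le2^L\Big(\frac b{16\kappa t}\Big)^{L/2}\le2^{-L}\frac{b^2}{\kappa^2t^2}.
\]
Integrate over $t\ge1$. The $j$th term of $Z$ has mean at most
\[
\frac{C_0}N\,\frac{2^{-L}b^2}\kappa\le\frac{C_0}N\,\frac{L^22^{-L}}p\le\frac{2C_0p}N .
\]
Here we used $\kappa\ge d$, $L^22^{-L/2}\le5$ and $2^{-L/2}\le p^2/4$. Summing over $j$ completes the proof.
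\end{proof}

\begin{lemma}\label{lem3}
Let $u^+$ be the fitted values after the iteration. For every eligible $j$,
\[
\E\bar Q(u^+)\le(1-\eta)\bar Q(u)+\eta\Big(Q_j^*+\frac{4C_0\kappa_j}N\Big).
\]
\end{lemma}

\begin{proof}
We first compare $\Phi_j$ with $Q_j^*$. Let $w=X_j\theta$ satisfy $\max_i|w_i|\le1$. By \eqref{eq:curv} and \eqref{eq:square},
\begin{align*}
Q(B_j^T\theta)+\tfrac12\theta^TD_j\theta-\bar Q(u)
&\ge\varphi_j(\theta)+\tfrac c2\|w-u\|^2\\
&\ge\Phi_j+\tfrac c2\|w-v_j\|^2+\tfrac c2\|w-u\|^2\ \ge\ \Phi_j+\tfrac c4\sigma_j .
\end{align*}
Taking the infimum over $\theta$ gives
\begin{equation}\label{eq:comp}
\Phi_j+c\sigma_j/4\le Q_j^*-\bar Q(u).
\end{equation}

Next consider the update with the selected model $k$. Let $e$ be the error of its block estimate, and put $\Delta=X_k\hat\theta-u=v_k-u-A_ke$. Then $u^+=u+\eta\Delta$, and $\varphi_k(\hat\theta)=\Phi_k+\frac12\ip e{A_ke}$ by \eqref{eq:square}. Since $f_1\eta/2=c/8$ and the penalty is nonnegative, \eqref{eq:curv} gives
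\[
\frac{\bar Q(u^+)-\bar Q(u)}\eta\le\ip g\Delta+\frac c8\|\Delta\|^2
\le\Phi_k+\frac12\ip e{A_ke}-\frac{3c}8\|\Delta\|^2 .
\]
We have $\sigma_k\le\frac32\|\Delta\|^2+3\|A_ke\|^2$, and $c\|A_ke\|^2\le\ip e{A_ke}$ by \eqref{eq:order}. So the right side is at most $\Phi_k-c\sigma_k/4+\frac54\ip e{A_ke}$. By \eqref{eq:order} and Lemma~\ref{lem1}(b), the mean of $\ip e{A_ke}$ given the screening draws is at most $6d_k/(c\omega_kN)$. Therefore
\begin{equation}\label{eq:step}
\E\Big\{\frac{\bar Q(u^+)-\bar Q(u)}\eta\ \Big|\ \text{screening draws}\Big\}\le\Phi_k-\frac{c\sigma_k}4+\frac{C_0\kappa_k}N .
\end{equation}

Finally, by the definitions of $Z$ and $k$,
\[
\Phi_k-\frac{c\sigma_k}4+\frac{C_0\kappa_k}N
\le\tilde\Phi_k+\frac{2C_0\kappa_k}N+Z
\le\tilde\Phi_j+\frac{2C_0\kappa_j}N+Z
\le\Phi_j+\frac{c\sigma_j}4+\frac{3C_0\kappa_j}N+2Z .
\]
The lemma follows from \eqref{eq:comp}, \eqref{eq:step}, Lemma~\ref{lem2} and $\kappa_j\ge4$.
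\end{proof}

For the lower bounds, let $\Psi$ be the standard normal distribution function. In model \eqref{eq:gauss}, an error $t$ in a fitted value raises the expected check loss by $\int_0^t\{\Psi(z_\tau+z)-\tau\}\,\mathrm dz$. Hence, if $\tilde u$ denotes the fitted values of $\tilde\beta$,
\begin{equation}\label{eq:loss}
Q(\tilde\beta)-Q(\beta)\ge\frac{c'_\tau}n\sum_{i=1}^n\min\{(\tilde u_i-u_i)^2,1\}
\end{equation}
for some $c'_\tau>0$. The next lemma is Assouad's argument for a sequential design.

\begin{lemma}\label{lem4}
Let $\phi_1,\dots,\phi_K$ be orthonormal. Suppose that at least $wn$ curves equal $\phi_l$ for each $l$, and that all other curves are orthogonal to every $\phi_l$. Let $a>0$ satisfy $a^2\le\min\{1,K/(4m)\}$, and consider \eqref{eq:gauss} with $\beta=a\sum_l\xi_l\phi_l$, $\xi\in\{-1,1\}^K$. Suppose that, for each $\xi$, a procedure reads on average at most $m$ responses from these $K$ groups. Then, for some $\xi$,
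\[
\E Q(\tilde\beta)-Q(\beta)\ge c'_\tau wKa^2/4,\qquad \E\int_0^1(\tilde\beta-\beta)^2\ge Ka^2/4 .
\]
\end{lemma}

\begin{proof}
Let $m_l(\xi)$ be the expected number of reads from group $l$. Flipping $\xi_l$ changes the distribution of the observations by a Kullback--Leibler divergence of $2a^2m_l(\xi)$, by the chain rule. By Pinsker's and Jensen's inequalities, the corresponding total variation distances have average over $l$ at most $a\sqrt{m/K}\le1/2$.

For uniformly distributed $\xi$, the sign of $\int\phi_l\tilde\beta$ therefore differs from $\xi_l$ for at least $K/4$ indices $l$ on average. The same then holds for some fixed $\xi$. Each wrong sign gives an error of at least $a$ in that coefficient and in all fitted values of that group. Now apply \eqref{eq:loss} and Bessel's inequality.
\end{proof}

We now prove the theorems in order.

\begin{proof}[Proof of Theorems~\ref{Th1} and~\ref{Th2}]
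If $r$ is bounded by a constant, then $\tilde\beta=0$ satisfies both claims, because $Q(0)=0\le Q_j^*+1$. Otherwise fix $j$, let $u_t$ be the fitted values after iteration $t$, and put $\delta_t=\E\bar Q(u_t)-Q_j^*$. If $j$ is eligible at iteration $t$, Lemma~\ref{lem3} gives
\begin{equation}\label{eq:rec}
\delta_t\le(1-\eta)\delta_{t-1}+C\kappa_j/N_t .
\end{equation}
If $j$ is not eligible, then $\kappa_j\ge L_j>N_t/2$, so $Q_0^*=0\le Q_j^*+2\kappa_j/N_t$. Since $\kappa_0$ is an absolute constant, Lemma~\ref{lem3} for the null model gives \eqref{eq:rec} in this case too.

We have $\delta_0\le1$, $(1-\eta)^T\le1/r$ and $1-\eta\le(1-\eta/2)^2$. Iterating \eqref{eq:rec} yields
\begin{equation}\label{eq:unroll}
\delta_T\le\frac1r+\frac{8C}{\eta r}\sum_{t=1}^T(1-\eta/2)^{T-t}\kappa_j\le\frac{C'\kappa_j}r .
\end{equation}
Also $Q(\tilde\beta)\le\bar Q(u_T)$. In the sequential version $\kappa_j=d_j+L_j\sqrt{d_j/p_j}$, which proves Theorem~\ref{Th2}. In the non-informative version $\kappa_j=O(d_j/p_j)$, because $L_j=O(p_j^{-1/2})$ and $d_j\ge1$. This proves Theorem~\ref{Th1}.
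\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th3}]
Omit the model index from $B_i$ and $G$. Each
\[
h_i(\lambda)=\sup_\theta\{2B_i^T\theta-\theta^T(G+\lambda D)\theta\}
\]
is lower semicontinuous in $\lambda\ge0$, and hence so is $d_\lambda$. For $k=0,\dots,\lceil\log_2r\rceil$, let $\lambda_k$ be the smallest $\lambda$ with $d_\lambda\le2^k$, omitting $k$ if there is none. Use the models with penalties $\lambda_kD$. If all $k$ are omitted, return $\tilde\beta=0$.

For the sequential version take weights proportional to $(k+1)^{-2}$ with total $1/2$. Each weight is then at least $(k+1)^{-2}/4$, and the model at level $k$ has
\[
\kappa=O\big(2^k+2^{k/2}(k+1)\log(k+2)\big)=O(2^k).
\]
For the non-informative version take equal weights, so that $\kappa=O(2^k\log r)$.

Given $\lambda$ with $d_\lambda\le r$, take $k=\lceil\log_2d_\lambda\rceil$. Then $2^k\le2d_\lambda$, and $Q^*_{\lambda_k}\le Q_\lambda^*$ because $\lambda_k\le\lambda$. Both inequalities now follow from \eqref{eq:unroll}. If $d_\lambda>r$, they follow by comparison with the null model, since $Q_\lambda^*\ge-1$.

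It remains to bound the number of rounds. Let $p$ be the smallest weight of the sequential version, so that $1/p=O(\log^2r)$. Use the non-informative form of the iteration, with the same weights, whenever $T-t\ge(2/\eta)\log(1/p)$. Lemma~\ref{lem3} applies to each iteration separately. In \eqref{eq:unroll} the values of $\kappa_j$ for these iterations grow by a factor of at most $1/p$, while their coefficients $(1-\eta/2)^{T-t}$ sum to at most $2p/\eta$. The bound therefore changes only by a constant factor. All draws of these iterations can be made in the first round, and $O(1+\log\log r)$ iterations remain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th4}]
In both constructions the curves form $M$ blocks of at most $n/M$ curves each, and any remaining curves are zero. The blocks lie in mutually orthogonal subspaces. Model $j$ is the $j$th subspace, of dimension $K_j$, without penalty. Then $h_{ij}=0$ outside block $j$ and $n^{-1}\sum_ih_{ij}\le K_j$. The Cauchy--Schwarz inequality gives $d_j\le\max\{1,K_j/M\}$. Also $Q_j^*=Q(\beta)$ when the true $\beta$ lies in model $j$.

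\smallskip
(a) Take $K_j=M\bar d_j$. Let block $j$ consist of $\lfloor n/(MK_j)\rfloor$ copies of each of $K_j$ orthonormal functions. For a non-informative procedure, let $p_jr$ be the expected number of reads from block $j$. This number does not depend on $\beta$. Apply Lemma~\ref{lem4} with $w=1/(2MK_j)$, $m=p_jr$ and $a^2=\min\{1,K_j/(4m)\}$. It gives $\mathcal R_j\ge c'_\tau a^2/(8M)$, which is the claim.

\smallskip
(b) Put $K=Md$. On the curves of part (a) with all $\bar d_j=d$, Lemma~\ref{lem4} with $m=r$ gives a lower bound of order $d/r$ for every procedure. It suffices to construct other curves with a lower bound of order $\sqrt K/(r\log n)$, and to use whichever bound is larger. We may assume $K\ge24\log n$, since otherwise $\sqrt K/\log n\le5d$. The argument is modelled on the lower bound for distinguishing nearly independent Gaussian variables in \citet{aaronson}.

\emph{Construction.} Each subspace has dimension $K$. Each block consists of $\lfloor n/M\rfloor$ unit vectors whose pairwise inner products are at most $\sqrt{6(\log n)/K}\le1/2$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

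Let $\PP_0$ be the distribution of the observations, including the randomness of the procedure, when $\beta=0$. Some block $j$ receives on average at most $r/M$ reads under $\PP_0$. Put $m=\lceil4r/M\rceil$, so that $4K\le m\le5r/M$. Let $\mathcal E$ be the event that block $j$ receives at most $m$ reads. Then $\PP_0(\mathcal E)\ge3/4$.

For a small absolute constant $\varepsilon>0$, set
\[
a^2=\frac{\varepsilon\sqrt K}{m\log n},\qquad \varrho=a^2\sqrt{\frac{6\log n}K}.
\]
Then
\begin{equation}\label{eq:params}
m\varrho=\varepsilon\sqrt{6/\log n}\le\tfrac14,\qquad \varrho\le\frac{a^2}2,\qquad ma^4\le\varepsilon^2,\qquad a^2\le\frac\varepsilon{\log n}.
\end{equation}
Give $\beta$ independent $N(0,a^2)$ coordinates in subspace $j$, and let $\PP_1$ be the resulting distribution of the observations. For the moment we do not impose the range condition in \eqref{eq:gauss}. The values $u_i$ in block $j$ are centered Gaussian, with variance $a^2$ and covariances at most $\varrho$ in absolute value.

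\emph{The posterior.} Since each index is chosen from past observations, the posterior of these values stays Gaussian. Denote its mean by $\mu$ and its covariance by $\Gamma$. Reading a new index $l$ of block $j$ makes the updates
\[
\Gamma_{ii'}\leftarrow\Gamma_{ii'}-\frac{\Gamma_{il}\Gamma_{i'l}}{1+\Gamma_{ll}},\qquad
\mu_i\leftarrow\mu_i+\frac{\Gamma_{il}}{\sqrt{1+\Gamma_{ll}}}\,\nu,
\]
where, under $\PP_1$, $\nu$ is standard normal given the past. By induction and \eqref{eq:params}, after $t\le m$ reads from the block, any distinct unread indices $i,i'$ satisfy
\begin{equation}\label{eq:post}
|\Gamma_{ii'}|\le\varrho+4t\varrho^2\le2\varrho,\qquad a^2\ge\Gamma_{ii}\ge a^2-4t\varrho^2\ge a^2/2 .
\end{equation}
Freeze $\mu_i$ just before $i$ is read. Up to $m$ reads it is a martingale with conditionally Gaussian increments of variance at most $4\varrho^2$. It is therefore sub-Gaussian with variance proxy $4m\varrho^2$. After any fixed number $t\le m$ of reads, the maximum of $\mu_i^2$ over unread indices thus has mean $O(m\varrho^2\log n)$.

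\emph{The block is often missed.} Stop the observations just before the $(m+1)$st response from block $j$ is revealed. The stopped observations determine whether $\mathcal E$ occurs. Reads outside block $j$ have the same conditional distribution under $\PP_0$ and $\PP_1$. A read of index $l$ in block $j$, after subtracting the known error mean, is $N(\mu_l,1+\Gamma_{ll})$ under $\PP_1$ and $N(0,1)$ under $\PP_0$. It contributes at most $\mu_l^2/2+a^4/4$ to the divergence of $\PP_1$ from $\PP_0$. By \eqref{eq:params}, the total divergence of the stopped observations is
\[
O(m^2\varrho^2\log n+ma^4)=O(\varepsilon^2).
\]
For small $\varepsilon$, Pinsker's inequality gives $\PP_1(\mathcal E)\ge1/2$.

\emph{Conclusion.} Since $n\ge r^2$ and $r\ge K>20$, we have $m\le\frac12\lfloor n/M\rfloor$. On $\mathcal E$, at least half of block $j$ is therefore unread. By \eqref{eq:post}, each unread index has $|\tilde u_i-u_i|\ge a/4$ with posterior probability at least $1/2$. The expected fraction of the block with such an error is thus at least $1/8$.

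The prior probability that $\max_i|u_i|>1$ is at most $2ne^{-1/(2a^2)}$, which is below $1/16$ for small $\varepsilon$. Hence some $\beta$ satisfying the range condition has an expected fraction of at least $1/16$. By \eqref{eq:loss}, $\mathcal R_j$ is at least a constant multiple of $a^2/M\ge\varepsilon\sqrt K/(5r\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th5}]
Here $\lesssim$ and $\asymp$ hide constants depending on $\alpha,q,s_0,s_1$ and $\tau$. For large $r$, the proportion $w_k$ of curves equal to $e_k$ satisfies $w_k\asymp k^{-\alpha}$ for all $k\le\sqrt r$.

\emph{Upper bounds.} For an integer $K\le\sqrt r$, take $\lambda=K^{-2q-\alpha}$. The matrices $G$ and $D$ are diagonal with entries $w_k$ and $(\pi k)^{2q}$. Thus
\[
\frac1n\sum_i\sqrt{h_i(\lambda)}=\sum_k\frac{w_k}{\sqrt{w_k+\lambda(\pi k)^{2q}}}
\lesssim\sum_{k\le K}k^{-\alpha/2}+K^{q+\alpha/2}\sum_{k>K}k^{-\alpha-q}\lesssim K^{1-\alpha/2},
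\]
and $d_\lambda\lesssim K^{2-\alpha}$. Truncating $\beta\in W(s)$ after $K$ terms keeps its fitted values in $[-1,1]$, so
\[
Q_\lambda^*-Q(\beta)\lesssim\sum_{k>K}k^{-\alpha}\beta_k^2+\lambda\sum_{k\le K}k^{2q}\beta_k^2\lesssim K^{-2s-\alpha}.
\]
Theorem~\ref{Th3} gives $\mathcal R(s)\lesssim K^{-2s-\alpha}+K^{2-\alpha}/r'$, where $r'=r$ for the sequential procedure and $r'=r/\log r$ for the non-informative one. Taking $K=\lceil(r')^{1/(2s+2)}\rceil$ proves both upper bounds.

\emph{Lower bounds.} Let $2K\le\sqrt r$ and $a^2=4^{-q}K^{-2s-1}$. All the slopes $a\sum_{K<k\le2K}\xi_ke_k$ with $\xi_k=\pm1$ belong to $W(s)$. Lemma~\ref{lem4} with $m=K^{2s+2}$ gives the following implication.
\begin{quote}
$(*)$ If the frequencies $K<k\le2K$ receive on average at most $K^{2s+2}$ reads under each of these slopes, then $\mathcal R(s)\gtrsim K^{-2s-\alpha}$.
\end{quote}
Every $K$ used below is $O(r^{1/(2s_0+2)})$, so $2K\le\sqrt r$ for large $r$.

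For (a), apply $(*)$ with $K=\lceil r^{1/(2s+2)}\rceil$. For (c), uniform subsampling gives these frequencies $O(rK^{1-\alpha})$ reads on average. So $(*)$ applies with some $K\asymp r^{1/(2s+\alpha+1)}$.

For (b), fix a large constant $\Lambda$ and put $m_0=\Lambda r/\log r$. Call a dyadic range $2^l<k\le2^{l+1}$ heavy if it receives more than $m_0$ reads on average. For a non-informative design this property does not depend on $\beta$ or $s$, and at most $(\log r)/\Lambda$ ranges are heavy.

Assign to $s$ the range $l(s)=\lceil(\log_2m_0)/(2s+2)\rceil$. On $[s_0,s_1]$, the derivative of $(\log_2m_0)/(2s+2)$ has absolute value at least $2(\log_2m_0)/(2q+2)^2$. So each range is assigned to a set of values of $s$ of measure $O(1/\log r)$. The values assigned to heavy ranges have measure $O(1/\Lambda)$, which is at most $(s_1-s_0)/2$ when $\Lambda$ is large. For every other $s$, $(*)$ applies with $K=2^{l(s)}\asymp(r/\log r)^{1/(2s+2)}$. None of this restricts how the estimator depends on $s$.

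\emph{The IMSE.} In $(*)$, Lemma~\ref{lem4} also gives an IMSE of order at least $K^{-2s}$, which yields the three lower bounds in the remark after the theorem. For the upper bounds take $K=\lceil(r')^{1/(2s+2)}\rceil$, clip the first $K$ coefficients of $\tilde\beta$ to $[-1,1]$, and discard the others. By \eqref{eq:loss}, the resulting IMSE is $\lesssim K^\alpha\mathcal R(s)+K^{-2s}\lesssim K^{-2s}$.
\end{proof}

\end{document}
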